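\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{\bf A multi-index oracle bound for basis-free regression\\ on Gaussian curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Index structures are usually assumed in order to reduce dimensionality effects. We show that they also limit every procedure that has no preferred basis. The errors are Gaussian and there is one fixed design, invariant under rotations inside bands of geometrically growing sizes; any Gaussian curve is an example. For every square integrable regression operator, the risk of every equivariant estimator is at least, up to a factor as close to one as desired, the error of the best approximation by a function of the band norms and of indices having $O(n)$ coefficients in total. For invariant star-shaped models of bounded H\"older operators, the minimax risk is an index term plus a link term, up to logarithms and a parametric remainder. For such operators and Gaussian curves with $d$ components and known law, one $k$NN procedure using $O(d)$ observations matches, within any fixed error, whatever an equivariant estimator achieves with $O(d)$ observations.
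\end{abstract}

\noindent\textit{Keywords:} Functional index models; Equivariant estimation; Lower bounds; $k$NN regression; Semiparametric FDA.

\section{Introduction}

Fully nonparametric regression on a Gaussian curve typically converges more slowly than any power of the sample size (see eg \citealt{fv06} and \citealt{mas12}). Index models restore polynomial rates (see eg \citealt{chm11}, and \citealt{gl07} in finite dimension). \cite{nav21} present them as a compromise between flexibility and dimensionality, and fit a partial linear single-index model by $k$NN ideas. Their theory takes the index structure as given, and departures from it are examined by simulation. The question behind the compromise remains. Could a method of a different kind learn, from the same data, features of the regression operator that no index model of comparable size describes?

A method can do so when it is told in which basis the operator is simple, as happens with additive models (\citealt{my08}). The question therefore concerns basis-free methods, that is, equivariant ones. Lower bounds for these are known for particular targets. \cite{ng04} obtained a sample size of order $d$ in $\R^d$ for a half-space. The closest work to ours is \cite{lza21}, where a sample size of order $d^2$ is shown to be necessary under the standard Gaussian design for targets built from quadratic forms. \cite{ab22} treat general targets, but for noisy gradient descent, while \cite{lm26} study statistical and computational limits when a multi-index structure is assumed. We know of no earlier result that identifies, for an arbitrary regression operator and a single design, what all equivariant estimators can learn.

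The aim of this paper is to give such a result. Section \ref{sec:meth} defines the index approximations and a $k$NN procedure. In Section \ref{sec:asy}, Theorem \ref{th:main} bounds the best equivariant risk from below by an index approximation error. It needs Gaussian errors and an invariant design, but no smoothness, and its constants are absolute. For bounded H\"older operators it gives the exact exponent of the best equivariant rate (Corollary \ref{cor}), and the minimax risk of every invariant star-shaped model up to logarithms and a parametric term (Theorem \ref{th:model}). As a by-product, for $d$-dimensional Gaussian curves of known law, the $k$NN procedure can imitate any equivariant estimator when the sample size is proportional to $d$ (Theorem \ref{th:knn}). Examples are worked out in Appendix \ref{app:ex}, and the proofs are in Appendix \ref{app:proofs}.

\section{The statistical methodology}\label{sec:meth}

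\subsection{A functional regression model without a preferred basis}

Let $\X$ be a centred random element of a separable Hilbert space $\mathcal H$, with positive covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We identify $\X$ with its standardized principal component scores, grouped into finitely or infinitely many consecutive \emph{bands}:
\[
\xi=(\xi_1,\xi_2,\dots),\qquad \xi_j\in\R^{d_j},\qquad \E\,\xi_j\xi_j^\top=I .
\]
The law of $\xi$ is denoted by $P$. Euclidean norms are written $|\cdot|$, and $\|\cdot\|$ is the $L^2$ norm under the law of the covariates. We observe $n$ iid copies $(X^{(i)},\xi^{(i)},Y_i)$ of $(X,\xi,Y)$, where
\begin{equation}\label{model}
Y=X^\top\beta+m(\xi)+\varepsilon .
\end{equation}
Here $X,\beta\in\R^p$ with $|X|\le1$ and $|\beta|\le1$ (the case $p=0$ is allowed), and $m\in L^2(P)$ is a Borel function on $\prod_j\R^{d_j}$. No index structure is assumed.

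The compact group $G=\prod_jO(d_j)$, with Haar probability $\mu$, changes the basis inside each band: $U\xi=(U_j\xi_j)_j$. An estimator $\widehat m$ computed from the pairs $(\xi^{(i)},Y_i-X^{(i)\top}\beta)$ is \emph{equivariant} if its prediction at $\xi$ is unchanged when one $U\in G$ is applied to $\xi$ and to all the $\xi^{(i)}$. Our main object is
\[
R_n(m)=\inf\big\{\E\|\widehat m-m\|^2:\ \widehat m\text{ equivariant}\big\}.
\]
The infimum is taken separately for each $m$. The estimator may thus know $\beta$, the design law, and $m$ itself up to a change of basis.

\subsection{Index approximations}

An \emph{index system} is a sequence $F=(F_j)$ of subspaces $F_j\subset\R^{d_j}$ with finite \emph{cost}
\[
c(F)=\sum_jd_j\dim F_j .
\]
The cost is the number of coefficients needed to write down the directions. With $P_{F_j}$ the orthogonal projection, put
\[
\Pi_Fm=\E\big(m(\xi)\,\big|\,P_{F_j}\xi_j,\ |\xi_j|,\ j\ge1\big).
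\]
This is the best approximation of $m$ by a function of the indices and the band norms. Define the approximation error at budget $D$, and the multi-index oracle risk at noise variance $\sigma^2$, by
\[
w(m,D)=\inf_{c(F)\le D}\|m-\Pi_Fm\|,\qquad
\Lambda_n(m)=\inf_F\Big\{\|m-\Pi_Fm\|^2+\frac{\sigma^2c(F)}{n}\Big\}.
\]
With one band of size $d$, $w(m,rd)$ is the distance from $m$ to the operators $g(\langle\theta_1,\xi\rangle,\dots,\langle\theta_r,\xi\rangle,|\xi|)$.

\subsection{The $k$NN statistics}\label{sec:knn}

Suppose that there is one band, of size $d$. To a subspace $F\subset\R^d$ we attach the semi-metric
\[
\rho_F(\xi,\xi')=|\psi_F(\xi)-\psi_F(\xi')|,\qquad \psi_F(\xi)=\big(P_F\xi,\ |\xi-P_F\xi|\big).
\]
Let $n_1=\lfloor n/2\rfloor$, and let $H_k(\xi)$ be the $k$th smallest of the numbers $\rho_F(\xi^{(i)},\xi)$, $i\le n_1$. For $b\in\R^p$, let $\widehat m_{k,F,b}(\xi)$ be the average of $Y_i-X^{(i)\top}b$ over the $i\le n_1$ with $\rho_F(\xi^{(i)},\xi)\le H_k(\xi)$, truncated to $[-1,1]$. This is the statistic of \cite{nav21}, with uniform weights, several directions and the residual norm.

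Put $t=n/d\ge2$. For each $1\le r\le\min(d,\sqrt t)$, take a maximal $t^{-1}$-separated set, in Frobenius norm, of $r\times d$ matrices with orthonormal rows. Let $\Theta_n$ consist of all their row spaces. Let $\Psi_n$ be a maximal $t^{-1}$-separated subset of the unit ball of $\R^p$. The $k$NN predictor $\widehat\varphi_n^{\,*}$ minimizes the residual sum of squares on the observations $i>n_1$ among the functions
\[
(x,\xi)\mapsto x^\top b+\widehat m_{k,F,b}(\xi),\qquad k\le n_1,\quad F\in\Theta_n,\quad b\in\Psi_n .
\]

\section{Some risk bounds and asymptotics}\label{sec:asy}

\subsection{Technical assumptions}

\noindent-- Throughout, the errors and the design are assumed to satisfy
\begin{gather}
\varepsilon\sim N(0,\sigma^2)\text{ is independent of }(X,\xi),\quad\sigma>0,\label{h:err}\\
d_{j+1}\ge2d_j,\qquad U\xi\text{ has law }P\text{ for every }U\in G.\label{h:des}
\end{gather}
-- For the upper bounds we use a H\"older condition: for some $\alpha\in(0,1]$ and all $\xi,\xi'$,
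\begin{equation}\label{h:hol}
|m(\xi)|\le1,\qquad |m(\xi)-m(\xi')|\le|\xi-\xi'|^\alpha .
\end{equation}
-- A model $\M$ is \emph{invariant} if $m\circ U\in\M$ for all $m\in\M$ and $U\in G$. It is \emph{star-shaped} if $sm\in\M$ for all $m\in\M$ and $s\in[0,1]$.

\medskip
Every Gaussian curve satisfies (\ref{h:des}), for any grouping with $d_{j+1}\ge 2d_j$, and so does every scale mixture of it with finite variance. The dependence between $X$ and $\xi$ is arbitrary. Two cases are of main interest.

The first is a curve recorded at $d$ points, with an elliptical law and a nonsingular covariance. One band is then enough, and any model that is stable under linear changes of variables is invariant.

The second is a curve with $\lambda_l\asymp l^{-a}$, such as Brownian motion, and $d_j=2^{j-1}$. Then $\sum_j2^{-aj}\langle\xi_j,\xi_j'\rangle$ is an inner product equivalent to that of $\mathcal H$, and $G$ preserves it. The linear, quadratic, single-index, projection pursuit and nonparametric H\"older models defined through this inner product are all invariant. Estimators that use the curves only through such inner products are equivariant.

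Since $\|\X-\X'\|_{\mathcal H}\le\sqrt{\lambda_1}\,|\xi-\xi'|$, any bounded H\"older operator on $\mathcal H$ satisfies (\ref{h:hol}) after normalization. (Extend it by zero to the score sequences that represent no element of $\mathcal H$.)

\subsection{The risk of equivariant estimates}

Our central result holds for each operator separately.

\begin{theorem}\label{th:main}
Assume (\ref{model})--(\ref{h:des}), and let $m\in L^2(P)$ and $n\ge1$.
\begin{enumerate}
\item[(a)] For every $\eta\in(0,1/2]$,
\[
R_n(m)\ \ge\ (1-2\eta)\,w\Big(m,\ 200\,\eta^{-4}\,n\log\big(1+\|m\|^2/\sigma^2\big)\Big)^2 .
\]
\item[(b)] The risk averaged over sample sizes satisfies
\[
\frac1n\sum_{i=0}^{n-1}R_i(m)\ \ge\ \frac{\Lambda_n(m)}{1002}.
\]
\item[(c)] If (\ref{h:hol}) holds and $n\ge2$, then $R_n(m)\le C\Lambda_n(m)\log n$, where $C$ depends only on $\alpha$ and $\sigma$.
\end{enumerate}
\end{theorem}

With one band and a fixed signal-to-noise ratio, part (a) says that $n$ observations pay for $O(n/d)$ indices. What these indices and the norm leave unexplained is, up to the factor $1-2\eta$, left unexplained by every equivariant method. This is informative in the whole range $n\ll d^2$. Parts (b) and (c) account for the accuracy as well. They give a direct and a converse theorem, in the spirit of maxisets (\citealt{kp02}).

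\begin{corollary}\label{cor}
Assume (\ref{model})--(\ref{h:des}) and let $s>0$. If $R_n(m)=O(n^{-2s/(2s+1)})$, then $w(m,D)=O(D^{-s})$. Conversely, if $w(m,D)=O(D^{-s})$ and (\ref{h:hol}) holds, then $R_n(m)=O(n^{-2s/(2s+1)}\log n)$.
\end{corollary}

\subsection{Minimax risk of invariant models}

Write $\varphi_{\beta,m}(x,\xi)=x^\top\beta+m(\xi)$ and, with an infimum over all estimators, equivariant or not,
\[
\mathcal R_n(\M)=\inf_{\widehat\varphi}\ \sup_{|\beta|\le1,\ m\in\M}\E\|\widehat\varphi-\varphi_{\beta,m}\|^2 .
\]
Let $N(\epsilon)$ be the least number of operators $m_1,\dots,m_N\in\M$ such that each $m\in\M$ is within $\epsilon$, in $L^2(P)$, of some $m_l\circ U$ with $U\in G$. This counts the shapes in the model and ignores their orientation within the bands. The index term and the link term are
\[
\Lambda_n(\M)=\sup_{m\in\M}\Lambda_n(m),\qquad
\mathcal E_n(\M)=\inf_{\epsilon>0}\Big\{\epsilon^2+\frac{\sigma^2\log N(\epsilon)}n\Big\}.
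\]

\begin{theorem}\label{th:model}
Assume (\ref{model})--(\ref{h:des}). Let $\M$ be an invariant model whose elements satisfy (\ref{h:hol}) with a common $\alpha$, and let $n\ge2$. Then, with $C$ depending only on $\alpha$ and $\sigma$,
\[
\mathcal R_n(\M)\le C\Big(\Lambda_n(\M)+\mathcal E_n(\M)+\frac pn\Big)\log n .
\]
If $\M$ is also star-shaped, then
\[
\mathcal R_n(\M)\log\frac{4e}{\mathcal R_n(\M)}\ \ge\ \frac{\Lambda_n(\M)+\mathcal E_n(\M)}{2100},
\]
where the left side is read as $0$ if $\mathcal R_n(\M)=0$.
\end{theorem}

That minimax risks are governed by metric entropy is classical (see eg \citealt{yb99}). The new point is that the entropy due to the unknown basis is that of a set of index directions. The estimator behind the upper bound selects among partial linear functions of indices and band norms. Such semiparametric fits are therefore nearly minimax in all these models, however the models were defined.

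\subsection{A by-product for the $k$NN procedure}

The estimators attaining the preceding upper bounds depend on $m$ or on $\M$. For sample sizes proportional to the dimension, a single procedure is enough.

\begin{theorem}\label{th:knn}
Assume (\ref{model}) and (\ref{h:err}), with one band and $\xi\sim N(0,I_d)$. For all $A,\epsilon>0$ there is $A'=A'(A,\epsilon,\alpha,\sigma,p)$ such that
\[
\E\|\widehat\varphi^{\,*}_{n}-\varphi_{\beta,m}\|^2\le R_{n_0}(m)+\epsilon
\]
for every $d\ge1$, every $|\beta|\le1$, every $m$ satisfying (\ref{h:hol}), and all $1\le n_0\le Ad$ and $n\ge A'd$.
\end{theorem}

The leading constant is one, and $m$ need not be close to any index model.

Some limits should be kept in mind. The upper bounds use the standardized scores, so they take the mean and covariance of the curve as known. The search over $\Theta_n$ has a cost exponential in $d$. We have not closed the logarithmic gaps, and we do not know whether $R_n(m)$ can replace the average in Theorem \ref{th:main}(b).

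\appendix

\section{Examples}\label{app:ex}

The curves are Gaussian in this appendix.

\subsection{Linear and single-index operators}

If $m(\xi)=\sum_j\langle v_j,\xi_j\rangle$, then $\Lambda_n(m)=\sum_j\min(|v_j|^2,\sigma^2d_j/n)$. Up to a factor two, this is the blockwise oracle risk of the sequence model (see eg \citealt{ct01}). Theorem \ref{th:main} extends this benchmark to nonlinear operators.

Next let $\lambda_l\asymp l^{-a}$, $d_j=2^{j-1}$ and $m=g(\langle\theta,\X\rangle)$, with $\theta\in\mathcal H$ and $g$ H\"older of order $\alpha$. Then $\langle\theta,\X\rangle=\sum_j\langle v_j,\xi_j\rangle$ with $\sum_{j>J}|v_j|^2=O(2^{-aJ})$. Taking $F_j=\R v_j$ for $j\le J$ gives $w(m,D)=O(D^{-a\alpha/2})$.

\subsection{Additive departures}

Take one band with basis $(e_l)$, and let $h(\xi)=d^{-1/2}\sum_{l}\phi(\langle e_l,\xi\rangle)$. Here $\phi$ is centred and square integrable under $N(0,1)$, with third normalized Hermite coefficient $\gamma\ne0$. For $\dim F=r<d$,
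\begin{equation}\label{eq:add}
\|h-\Pi_Fh\|^2\ge\gamma^2\Big(1-\frac rd-\frac3{d-r}\Big).
\end{equation}
To see this, identify the third Wiener chaos with the symmetric $3$-tensors. The component of $h$ there is $\gamma T$, where $T=d^{-1/2}\sum_le_l^{\otimes3}$ has norm one. On this chaos, $\Pi_F$ projects on the tensors invariant under $O(F^\perp)$. These form the orthogonal sum of $\mathrm{Sym}^3F$ and $\{\mathrm{sym}(v\otimes P_{F^\perp}):v\in F\}$. The projection of $T$ on the first space has squared norm at most $d^{-1}\sum_l|P_Fe_l|^2=r/d$. The tensor $\mathrm{sym}(v\otimes P_{F^\perp})$ has squared norm $|v|^2(d-r)/3$, and its inner product with $T$ is at most $|v|$. This proves (\ref{eq:add}).

Now perturb a single-index operator, as in the sensitivity study of \cite{nav21}. Let $m=g(\langle\theta,\xi\rangle)+h$, with $|\theta|=1$ and $g$ square integrable under $N(0,1)$. For $F'=F+\R\theta$ we have $\|m-\Pi_Fm\|\ge\|h-\Pi_{F'}h\|$. Keep $g,\phi,\sigma$ fixed and let $d\to\infty$ with $n=o(d^2)$. Theorem \ref{th:main}(a) gives $\liminf R_n(m)\ge\gamma^2$. No equivariant boosting of the residuals can remove this departure.

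Finally, let $d_j=2^{j-1}$ and $m=\sum_jd_j^{-b}\sum_{l\le d_j}\phi(\langle e_l,\xi_j\rangle)$ with $b>1/2$. Then $w(m,D)\asymp D^{-(2b-1)/4}$. For the upper bound, keep in full the bands with $d_j\le\sqrt{D/2}$. For the lower bound, use the independence of the bands and apply (\ref{eq:add}) to the first one with $d_j\ge\max(24,\sqrt{2D})$. By Corollary \ref{cor}, no equivariant estimator has risk $O(n^{-\kappa})$ at this operator with $\kappa>(2b-1)/(2b+1)$.

\section{Proofs}\label{app:proofs}

We use four standard facts on the Kullback--Leibler divergence (see eg \citealt{de97} and \citealt{ts09}): the chain rule, monotonicity under measurable maps, Pinsker's inequality $\int|d\nu-d\mu|\le\sqrt{2\KL(\nu|\mu)}$, and
\begin{equation}\label{eq:dv}
\int f\,d\nu\le\KL(\nu|\mu)+\log\int e^f\,d\mu\qquad(f\text{ bounded}).
\end{equation}

\subsection{An entropy inequality on the group}

Let $G_F=\prod_jO(F_j^\perp)$ be the subgroup of $G$ that fixes every $F_j$ pointwise, and let $\mu_F$ be its Haar probability. By (\ref{h:des}), the maps $h\mapsto h\circ U$ are isometries of $L^2(P)$, and $\Pi_Fh=\int h\circ W\,d\mu_F(W)$. The map $U\mapsto h\circ U$ is continuous, because bounded continuous functions of finitely many bands are dense. For a probability $\nu$ on $G$, put
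\[
T_\nu h=\int h\circ U\,d\nu(U),\qquad
V(h,\nu)=\int\|h\circ U-T_\nu h\|^2d\nu(U)=\|h\|^2-\|T_\nu h\|^2 .
\]

\begin{proposition}\label{prop}
Assume (\ref{h:des}). Let $m\in L^2(P)$, $\tau>0$, $\eta\in(0,1/2]$ and $K=250\eta^{-3}$. For every probability $\nu_0$ on $G$,
\[
\inf_F\big\{(1-\eta)\|m-\Pi_Fm\|^2+\tau c(F)\big\}\le V(m,\nu_0)+K\tau\,\KL(\nu_0|\mu).
\]
\end{proposition}

The idea is as follows. A rotation that nearly preserves a function on the sphere also nearly preserves a tangent vector field, its Riesz transform. Once the image of a point is known, the image of one tangent vector is then nearly determined, and this takes an amount of information of the order of the dimension. We condition on the images of such vectors until the information is used up.

This conditioning is an entropy form of the density increment method. \cite{ekl24} use that method, with hypercontractivity, to find large subgroups in products of dense subsets of $SL_n(\mathbb F_q)$; see \cite{eklm24} for hypercontractivity on compact Lie groups. Here the Riesz transform (see eg \citealt{st83}) takes the place of hypercontractivity.

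\begin{proof}
We may assume that $\KL(\nu_0|\mu)<\infty$.

\smallskip\noindent\emph{Step 1: an almost optimal conditioning.}
Put $c'(F)=\sum_jd_j\min(\dim F_j,d_j/2)$, so that $c\le2c'$. Call $F$ \emph{reduced} if, for each $j$, either $\dim F_j<d_j/2$ or $F_j=\R^{d_j}$. Every index system is contained in a reduced one with the same value of $c'$.

Consider the triples $(F,h,\nu)$ in which $F$ is reduced, $h=m\circ U$ for some $U\in G$, and $\nu$ is a probability on $G_F$. Set
\[
J(F,h,\nu)=V(h,\nu)+2\tau c'(F)+K\tau\,\KL(\nu|\mu_F),
\]
and let $J^*$ be the infimum of $J$. The triple $(0,m,\nu_0)$ shows that $J^*$ is at most the right side in the proposition. Fix $\delta\in(0,\tau]$ and a triple with $J(F,h,\nu)\le J^*+\delta$.

For an index system $F'\supset F$, let $\nu^{F'}$ and $\mu_F^{F'}$ be the laws of the restriction $W|_{F'}$ when $W$ has law $\nu$ and $\mu_F$ respectively. We claim that
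\begin{equation}\label{eq:global}
\KL\big(\nu^{F'}\big|\mu_F^{F'}\big)\le\frac{2\{c'(F')-c'(F)\}+1}{K}.
\end{equation}
By monotonicity, we may suppose $F'$ reduced. Knowing $W|_{F'}$ amounts to knowing the coset $W_0G_{F'}$ that contains $W$. Given this coset, $W_0^{-1}W$ has law $\mu_{F'}$ under $\mu_F$, and some law $\nu'$ under $\nu$. Each triple $(F',h\circ W_0,\nu')$ is admissible, so its value is at least $J^*$.

Average over the coset under $\nu$. The mean of the conditional variances $V(h\circ W_0,\nu')$ is at most $V(h,\nu)$. By the chain rule, the mean of $\KL(\nu'|\mu_{F'})$ is $\KL(\nu|\mu_F)-\KL(\nu^{F'}|\mu_F^{F'})$. Hence
\[
J^*\le J(F,h,\nu)+2\tau\{c'(F')-c'(F)\}-K\tau\,\KL\big(\nu^{F'}\big|\mu_F^{F'}\big),
\]
which gives (\ref{eq:global}).

\smallskip\noindent\emph{Step 2: decomposition along the bands.}
For $j\ge0$, let $Q_j$ be the average over the subgroup $\prod_{i>j}O(F_i^\perp)$. The $Q_j$ are increasing orthogonal projections, and $Q_0=\Pi_F$. They converge strongly to the identity, since $Q_j$ fixes the functions of the first $j$ bands. They commute with the action of $G_F$, since the subgroups are normal.

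Let $\mathcal L_j$ be the range of $Q_j-Q_{j-1}$. These spaces are orthogonal and stable under $T_\nu$, and $h=\Pi_Fh+\sum_{j\ge1}h_j$ with $h_j\in\mathcal L_j$. Steps 3 and 4 will show that
\begin{equation}\label{eq:contr}
\|T_\nu u\|^2\le\eta\|u\|^2\qquad\text{for all }j\ge1\text{ and }u\in\mathcal L_j .
\end{equation}
Given this, and since $T_\nu\Pi_Fh=\Pi_Fh$,
\[
V(h,\nu)=\sum_j\big(\|h_j\|^2-\|T_\nu h_j\|^2\big)\ge(1-\eta)\|h-\Pi_Fh\|^2 .
\]
Thus $(1-\eta)\|h-\Pi_Fh\|^2+\tau c(F)\le J^*+\delta$. For $h=m\circ U$ we have $\|h-\Pi_Fh\|=\|m-\Pi_{UF}m\|$ and $c(UF)=c(F)$. Letting $\delta\to0$ then proves the proposition.

If $F_j=\R^{d_j}$, then $\mathcal L_j=\{0\}$. In proving (\ref{eq:contr}) we therefore suppose that $\dim F_j<d_j/2$.

\smallskip\noindent\emph{Step 3: small bands, $d_j<9/\eta$.}
Let $F_i'=\R^{d_i}$ for $i\le j$ and $F_i'=F_i$ for $i>j$. By (\ref{h:des}),
\[
c'(F')-c'(F)\le\tfrac12\sum_{i\le j}d_i^2\le\tfrac23d_j^2\le54\eta^{-2}.
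\]
The divergence in (\ref{eq:global}) is therefore at most $109\eta^{-2}/K\le\eta/2$. For $u\in\mathcal L_j$, the element $u\circ W$ depends only on $W|_{F'}$, has norm $\|u\|$, and has mean zero under $\mu_F$. Pinsker's inequality gives
\[
\|T_\nu u\|=\Big\|\int u\circ W\,d\big(\nu^{F'}-\mu_F^{F'}\big)\Big\|\le\sqrt\eta\,\|u\|.
\]

\smallskip\noindent\emph{Step 4: large bands, $d_j\ge9/\eta$.}
Let $\mathbb S$ be the unit sphere of $F_j^\perp$, and put $N=\dim F_j^\perp-1$. Then $N\ge(d_j-1)/2\ge d_j/3\ge3/\eta$.

Let $y$ collect $\xi_1,\dots,\xi_{j-1}$ and the pairs $(P_{F_i}\xi_i,|\xi_i|)$ for $i\ge j$. By invariance we can write $P_{F_j^\perp}\xi_j=s(y)\omega$, with $\omega$ uniform on $\mathbb S$ and independent of $y$. The elements of $\mathcal L_j$ are then functions $u(y,\omega)$ with mean zero in $\omega$. An element $W\in G_F$ acts by the measure preserving map $(y,\omega)\mapsto(Wy,W_j\omega)$, where $Wy$ is obtained by rotating $\xi_1,\dots,\xi_{j-1}$.

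Let $\nabla$ and $\Delta$ be the gradient and the Laplacian of $\mathbb S$, acting on $\omega$. Define $\mathsf Ru=\nabla(-\Delta)^{-1/2}u$, first for finite expansions in spherical harmonics. By integration by parts, $\mathsf R$ extends to a linear isometry from the functions with mean zero in $\omega$ into the square integrable tangent vector fields. Rotations commute with $\Delta$, so
\[
\mathsf R(u\circ W)(y,\omega)=W_j^\top(\mathsf Ru)(Wy,W_j\omega).
\]

Let $u,v\in\mathcal L_j$. Choose Borel fields $a(y,\omega)$ and $b(y,\omega)$, which at every point are unit vectors of $F_j^\perp$ orthogonal to $\omega$, such that $\mathsf Rv=|\mathsf Rv|\,a$ and $\mathsf Ru=|\mathsf Ru|\,b$. Put
\[
Z_{y,\omega}(W)=\big\langle W_ja(y,\omega),\ b(Wy,W_j\omega)\big\rangle .
\]
The isometry and the Cauchy--Schwarz inequality give
\begin{align}
\langle v,T_\nu u\rangle
&=\int\E\Big[|\mathsf Rv|(y,\omega)\,|\mathsf Ru|(Wy,W_j\omega)\,Z_{y,\omega}(W)\Big]d\nu(W)\nonumber\\
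&\le\|u\|\,\Big(\E\Big[|\mathsf Rv|^2(y,\omega)\int Z_{y,\omega}^2\,d\nu\Big]\Big)^{1/2}.\label{eq:cs}
\end{align}

Fix $(y,\omega)$. The variable $Z=Z_{y,\omega}$ depends only on $W|_{F'}$, where
\[
F_i'=F_i+\R\xi_i\ \ (i<j),\qquad F_j'=F_j+\R\omega+\R a(y,\omega),\qquad F_i'=F_i\ \ (i>j).
\]
Here $c'(F')-c'(F)\le2d_j+\sum_{i<j}d_i\le3d_j$. The divergence in (\ref{eq:global}) is thus at most $7d_j/K$.

Under $\mu_F$, condition on $W_1,\dots,W_{j-1}$ and on $W_j\omega$. The vector $W_ja(y,\omega)$ is then uniform on the unit sphere of the $N$-dimensional space $F_j^\perp\cap(W_j\omega)^\perp$, while $b(Wy,W_j\omega)$ is a fixed unit vector of that space. Hence $\int Z^{2k}d\mu_F\le(2k-1)!!\,N^{-k}$ for all $k$. Comparison with a normal variable gives $\int e^{NZ^2/4}d\mu_F\le\sqrt2$. By (\ref{eq:dv}),
\[
\int Z^2\,d\nu\le\frac4N\Big(\frac{7d_j}K+\frac{\log2}2\Big)\le\frac{84}K+\frac{2\log2}3\,\eta\le\eta .
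\]
This holds for every $(y,\omega)$, so (\ref{eq:cs}) yields $\langle v,T_\nu u\rangle\le\sqrt\eta\,\|u\|\,\|v\|$. Taking $v=T_\nu u$ proves (\ref{eq:contr}).
\end{proof}

\subsection{Proof of Theorem \ref{th:main}(a) and (b)}

Take $\beta=0$, draw $U$ from $\mu$, and generate the sample $S_n$ with the regression operator $m\circ U$. The posterior law $\nu$ of $U$ does not involve the $X^{(i)}$, and the Bayes risk is $\E V(m,\nu)$.

We use the classical Hunt--Stein argument (see also \citealt{lza21}). An equivariant estimator has the same risk at every $m\circ U$, so its risk at $m$ is at least the Bayes risk. The posterior mean is equivariant, by the invariance of $\mu$. Therefore $R_n(m)=\E V(m,\nu)$. In particular, $R_n(m)$ is nonincreasing in $n$ and is at most $\|m\|^2$.

The mutual information between $U$ and $S_n$ is $I_n=\E\,\KL(\nu|\mu)$. Applying Proposition \ref{prop} to $\nu$ and taking expectations gives
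\begin{equation}\label{eq:bayes}
\inf_F\big\{(1-\eta)\|m-\Pi_Fm\|^2+\tau c(F)\big\}\le R_n(m)+K\tau I_n .
\end{equation}

We bound $I_n$ in the usual way (see eg \citealt{ho97}). Given $S_i$ and the next covariates, the conditional variance of $Y_{i+1}$ has expectation $\sigma^2+R_i(m)$. The normal law maximizes entropy at a given variance. By the chain rule and Jensen's inequality,
\begin{equation}\label{eq:info}
I_n\le\frac12\sum_{i=0}^{n-1}\log\Big(1+\frac{R_i(m)}{\sigma^2}\Big).
\end{equation}

For (a), suppose $\|m\|>0$ and put $\bar I=\frac n2\log(1+\|m\|^2/\sigma^2)\ge I_n$. Take any $B>R_n(m)$ and $\tau=\eta B/(K\bar I)$. By (\ref{eq:bayes}), some $F$ satisfies
\[
(1-\eta)\|m-\Pi_Fm\|^2+\tau c(F)\le(1+\eta)B .
\]
Then $c(F)\le(1+\eta)K\bar I/\eta\le375\eta^{-4}\bar I$ and $B\ge(1-2\eta)\|m-\Pi_Fm\|^2$. Let $B$ decrease to $R_n(m)$.

For (b), take $\eta=1/2$ and $\tau=\sigma^2/(2n)$. Then $K=2000$, and (\ref{eq:bayes}) becomes
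\begin{equation}\label{eq:lam}
\Lambda_n(m)\le2R_n(m)+2000\,\sigma^2I_n/n .
\end{equation}
Let $\bar R=n^{-1}\sum_{i<n}R_i(m)$. We have $R_n(m)\le\bar R$, and $\sigma^2I_n/n\le\bar R/2$ by (\ref{eq:info}). This proves (b). \qed

\subsection{Two lemmas for the upper bounds}

The first lemma is a standard selection bound (see eg \citealt{gkkw02}, Chapter 7, for bounded responses).

\begin{lemma}\label{lem:sel}
Assume (\ref{model}) and (\ref{h:err}), with $|m|\le1$. Let $\Phi$ be a finite set of functions bounded by $2$, and let $\widehat\varphi$ be the least squares choice in $\Phi$ from $n$ observations. For $0<\eta<1$,
\[
(1-\eta)\,\E\|\widehat\varphi-\varphi_{\beta,m}\|^2\le\min_{\varphi\in\Phi}\|\varphi-\varphi_{\beta,m}\|^2+\frac{(2\sigma^2+8)\log\mathrm{card}\,\Phi}{\eta n}.
\]
\end{lemma}

\begin{proof}
For $\varphi\in\Phi$ put $f=\varphi-\varphi_{\beta,m}$, so that $|f|\le4$. Let $L_i(\varphi)$ be the value of $f^2-2\varepsilon f$ at the $i$th observation. Then $\widehat\varphi$ minimizes $\sum_iL_i$. Take $\lambda=\eta/(2\sigma^2+8)$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
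\[
\E e^{-\lambda L_i(\varphi)}=\E e^{-(\lambda-2\lambda^2\sigma^2)f^2}\le e^{-\lambda(1-\eta)\|f\|^2}.
\]
Bounding a maximum of exponentials by their sum, we get
\[
\E\max_{\varphi}\Big\{n(1-\eta)\|f\|^2-\sum_iL_i(\varphi)\Big\}\le\lambda^{-1}\log\mathrm{card}\,\Phi .
\]
Finally, $\E\sum_iL_i(\widehat\varphi)\le n\min_\varphi\|f\|^2$.
\end{proof}

If $m$ satisfies (\ref{h:hol}), we use the version $\Pi_Fm(\xi)=\int m(W\xi)\,d\mu_F(W)$. It is $G_F$-invariant and satisfies (\ref{h:hol}) too.

\begin{lemma}\label{lem:net}
Assume (\ref{h:des}). Let $F$ be an index system with $r=\sum_j\dim F_j\ge1$, and let $0<\zeta\le1$. For $U\in G$, put $M(U)=(P_{F_j}U_j)_j$, and measure distances between these in Frobenius norm.
\begin{enumerate}
\item[(i)] A $\zeta$-separated subset of $M(G)$ has at most $(3\sqrt r/\zeta)^{c(F)}$ elements.
\item[(ii)] If $g$ is $G_F$-invariant and satisfies (\ref{h:hol}), and $|M(U)-M(U')|\le\zeta$, then $\|g\circ U-g\circ U'\|^2\le5\zeta^{2\alpha}$.
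\end{enumerate}
\end{lemma}

\begin{proof}
The set $M(G)$ lies in a ball of radius $\sqrt r$ in a space of dimension $c(F)$, so (i) follows by comparing volumes.

For (ii), write $M_j,M_j'$ for the components of $M(U),M(U')$. Given $\xi$, choose $W\in G_F$ that aligns, in each band, the $F_j^\perp$ component of $U'\xi$ with that of $U\xi$. Then
\[
|U\xi-WU'\xi|^2\le\sum_j\Big(|(M_j-M_j')\xi_j|^2+|(M_j^\top M_j-M_j'^\top M_j')\xi_j|^2\Big).
\]
Since $\E\xi_j\xi_j^\top=I$ and $M_j,M_j'$ are contractions, the right side has mean at most $5\zeta^2$. Conclude by $g(U'\xi)=g(WU'\xi)$, (\ref{h:hol}) and Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{th:model}}

\emph{Upper bound.} Write $\Lambda=\Lambda_n(\M)\le1$. Fix $\epsilon$ with $N(\epsilon)<\infty$ and the corresponding operators $m_l$. For each $l$, choose $F^l$ with
\[
\|m_l-g_l\|^2+\sigma^2c(F^l)/n\le2\Lambda,\qquad g_l=\Pi_{F^l}m_l .
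\]
(If $\Lambda=0$, the zero system works, because any other system has cost at least one.)

If $F^l=0$, the orbit $\{g_l\circ U\}$ is a single function. Otherwise $\sigma^2/n\le2\Lambda$ and $c(F^l)\le2n\Lambda/\sigma^2$. Lemma \ref{lem:net} with $\zeta=n^{-1/(2\alpha)}$ then gives a subset of the orbit, of log-cardinality at most $Cn\Lambda\log n$, which approximates the whole orbit with squared error at most $5/n\le C\Lambda$.

Together, these subsets approximate every $m\in\M$ with squared error at most $C(\epsilon^2+\Lambda)$. Their union has log-cardinality at most $\log N(\epsilon)+Cn\Lambda\log n$. If $p\ge1$, add to them the linear parts given by an $n^{-1/2}$-net of the unit ball of $\R^p$ with at most $(3\sqrt n)^p$ points. Apply Lemma \ref{lem:sel} with $\eta=1/2$, and optimize over $\epsilon$.

\smallskip\noindent\emph{Lower bound.} Write $\mathcal R=\mathcal R_n(\M)\le4$ and $\ell=\mathcal R\log(4e/\mathcal R)\ge\mathcal R$. Take $\beta=0$ and any prior on $\M$. We first show that the information $I_n$ between the operator and the sample satisfies
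\begin{equation}\label{eq:star}
\sigma^2I_n/n\le\ell .
\end{equation}

We use the identity of \citet[Theorem 2]{gsv05}. If $\mathbf m$ is a square integrable random vector, $\boldsymbol\varepsilon\sim N(0,\sigma^2I)$ is independent of it, and $\mathbf Y_s=\sqrt s\,\mathbf m+\boldsymbol\varepsilon$, then
\[
I(\mathbf m;\mathbf Y_1)=\frac1{2\sigma^2}\int_0^1\E\big|\mathbf m-\E(\mathbf m|\mathbf Y_s)\big|^2ds .
\]
Apply it, conditionally on the covariates, to $\mathbf m=(m(\xi^{(i)}))_{i\le n+1}$. Since $\sqrt s\,m\in\M$, the $i$th coordinate can be predicted by fitting an almost minimax estimator to the other $n$ observations and dividing by $\sqrt s$. It can also be predicted by zero. Its minimal mean squared error, averaged over the covariates, is therefore at most $\min(4,\mathcal R/s)$. The integral of this bound over $[0,1]$ is $\ell$. Thus $I_n\le I_{n+1}\le(n+1)\ell/(2\sigma^2)$, which gives (\ref{eq:star}).

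For $m\in\M$, the orbit of $m$ lies in $\M$, so the Bayes risk $R_n(m)$ is at most $\mathcal R$. By (\ref{eq:lam}) and (\ref{eq:star}), $\Lambda_n(\M)\le2002\,\ell$.

Now let $\epsilon^2>64\mathcal R$, and put the uniform prior on $L\ge2$ elements of $\M$ that are pairwise more than $\epsilon$ apart. By Markov's inequality, the element nearest to an almost minimax estimator is wrong with probability at most $1/16$. Fano's inequality gives
\[
I_n\ge\tfrac{15}{16}\log L-0.24\ge\tfrac12\log L .
\]
By (\ref{eq:star}), $\log L\le2n\ell/\sigma^2$. A maximal family of this kind is an $\epsilon$-cover of $\M$, so $\log N(\epsilon)\le2n\ell/\sigma^2$. Hence $\mathcal E_n(\M)\le64\mathcal R+2\ell\le66\,\ell$. Adding the two bounds ends the proof. \qed

\subsection{Proof of Theorem \ref{th:main}(c) and Corollary \ref{cor}}

Apply the upper bound of Theorem \ref{th:model} to the orbit $\M=\{m\circ U:U\in G\}$, with $p=0$. Here $N(\epsilon)=1$, $\Lambda_n(\M)=\Lambda_n(m)$ and $R_n(m)\le\mathcal R_n(\M)$. This proves (c).

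If $R_n(m)=O(n^{-2s/(2s+1)})$, part (b) gives the same order for $\Lambda_n(m)$, because the exponent is less than one. There are then systems of cost $O(n^{1/(2s+1)})$ and error $O(n^{-s/(2s+1)})$. Taking $n$ to be a small multiple of $D^{2s+1}$ gives $w(m,D)=O(D^{-s})$. For the converse, use (c) and $\Lambda_n(m)\le w(m,D)^2+\sigma^2D/n$ with $D=n^{1/(2s+1)}$. \qed

\subsection{Proof of Theorem \ref{th:knn}}

Fix $\eta\in(0,1/2]$ and put $r_0=\lceil200\eta^{-4}A\log(1+\sigma^{-2})\rceil$. Since $\|m\|\le1$, Theorem \ref{th:main}(a) provides a subspace $F_0$ of dimension $r=\min(r_0,d)$ with
\[
\|m-\Pi_{F_0}m\|^2\le R_{n_0}(m)+3\eta .
\]
Below, $o(1)$ denotes a quantity that tends to zero as $t=n/d\to\infty$, uniformly in $d$, $\beta$, $m$ and $n_0$.

\smallskip\noindent\emph{Choice of a candidate.} Let $t\ge r_0^2$, and let $F_*$ be the span of the first $r$ coordinates. Write $F_0=U^{-1}F_*$. Then $\Pi_{F_0}m=g_*\circ U$, where $g_*=\Pi_{F_*}(m\circ U^{-1})$. By the definition of $\Theta_n$ and Lemma \ref{lem:net}(ii), there is $U'$ with $F=U'^{-1}F_*\in\Theta_n$ and $\|g_*\circ U-g_*\circ U'\|^2\le5t^{-2\alpha}$. The function $g_*\circ U'$ is $G_F$-invariant, so $g=\Pi_Fm$ satisfies
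\begin{equation}\label{eq:app}
\|m-g\|^2\le\|m-g_*\circ U'\|^2\le R_{n_0}(m)+3\eta+o(1).
\end{equation}
Take $b\in\Psi_n$ with $|b-\beta|\le1/t$, and $k=\lceil\sqrt{n_1}\,\rceil$.

\smallskip\noindent\emph{Risk of this candidate.} Since $\rho_F(\xi,\xi')=\min_{W\in G_F}|\xi-W\xi'|$, we have $|g(\xi)-g(\xi')|\le\rho_F(\xi,\xi')^\alpha$. Given the $\psi_F(\xi^{(i)})$, the variables $Y_i-X^{(i)\top}\beta-g(\xi^{(i)})$ are independent and centred, with variance at most $1+\sigma^2$. Hence
\[
\E\|\widehat m_{k,F,b}-g\|^2\le3\Big(\frac{1+\sigma^2}k+\E\min\{H_k(\xi)^{2\alpha},4\}+\frac1{t^2}\Big).
\]

The norm of a standard Gaussian vector has variance at most one, so $\E|\psi_F(\xi)-\E\psi_F(\xi)|^2\le r_0+1$. Cover the ball of radius $B$ around $\E\psi_F(\xi)$ by $L=L(r_0,B,\delta)$ sets of diameter at most $\delta$. If such a set has probability $\pi$, the probability that it contains $\psi_F(\xi)$ and fewer than $k$ training points is at most $\pi k\,\E\{1+\mathrm{Bin}(n_1,\pi)\}^{-1}\le k/n_1$. Therefore
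\[
\mathbb P\big(H_k(\xi)>\delta\big)\le\frac{r_0+1}{B^2}+\frac{Lk}{n_1}.
\]
As $B$ and $\delta$ are arbitrary and $n\ge t$, it follows that $\E\|\widehat m_{k,F,b}-g\|^2=o(1)$. By (\ref{eq:app}), the candidate $(k,F,b)$ has risk at most $R_{n_0}(m)+3\eta+o(1)$.

\smallskip\noindent\emph{Selection.} By Lemma \ref{lem:net}(i), the logarithm of the number of candidates is at most
\[
\log n+\log t+d\sqrt t\,\log(3t^{5/4})+p\log(3t)=n\cdot o(1).
\]
Apply Lemma \ref{lem:sel} to the second half of the sample, conditionally on the first half. This gives
\[
(1-\eta)\,\E\|\widehat\varphi_n^{\,*}-\varphi_{\beta,m}\|^2\le R_{n_0}(m)+3\eta+o(1).
\]
Since $R_{n_0}(m)\le1$, the theorem follows on choosing $\eta$ small and then $A'$ large. \qed

\end{document}
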